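# The event rate needed to track an unstable leader over large locally tree-like networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how rarely the followers in a multi-agent system can trigger events if their tracking error must stay bounded as the network grows. The agents have identical stabilizable linear dynamics with spectral abscissa $a$ and are subject to bounded disturbances. Each follower measures only its combinational state, and acts on a clock that is arbitrarily fast but independent of the network size. The follower graphs have bounded degree and are uniformly pinned. For locally tree-like graphs, directed or undirected, we prove that the event rate can be made arbitrarily small if and only if $a\le 0$ or all long directed paths can be destroyed by removing arbitrarily few edges per agent. If the graphs are also undirected and connected and $a>0$, the least rate per agent is $a$ times the number of independent cycles per agent, up to factors that depend only on the degree and pinning bounds. The lower bounds hold for every triggering rule and for packets of unlimited size. The upper bounds are achieved by explicit periodic protocols with input-to-state stable tracking errors.

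## 1 Introduction

Event-triggered cooperative control aims to coordinate many agents with few transmissions. The early designs for integrators [2,3] have been extended to general linear agents [4] and freed from global information about the graph [5]. Dynamic triggering rules now provide positive minimum inter-event times [6,7]. Each of these results shows that a particular rule communicates often enough. None says how much communication is necessary.

Our starting point is the leader-following scheme of Cheng and Ugrinovskii [1], which allows the leader to be unstable. Each follower works with its combinational state, the sum of its relative states, and it updates its input and broadcasts only at its own events. Corollary 1 of [1] gives an eventual lower bound on the inter-event times that is independent of the required accuracy. That bound tends to zero as the network grows, and robustness is left open. This raises a question about all such schemes: can a large disturbed network track an unstable leader with arbitrarily rare events?

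Known converse results do not settle the question. Data-rate theorems [8] count bits rather than events. Khojasteh et al. [9] bound the triggering rate of a given rule in a single loop under limited packet precision, and observe that with unlimited precision the rate can be arbitrarily small. An obstruction independent of the triggering rule appears in [10], for infinite-dimensional plants with unbounded generators. For networks, tracking capacities [11] concern linear estimators that communicate at every step. Farnam and Sarlette [12] use the finite speed of information to rule out string stability for homogeneous nonlinear controllers, an idea that we also use. Hutchcroft et al. [13] relate local coordination in a game to amenability of the graph. These network results do not count events.

We answer the question for locally tree-like networks of bounded degree with uniform pinning, a class that includes suitably pinned random regular graphs. The followers measure only their combinational states and share a clock whose period does not shrink with the network size. For directed graphs, we give a necessary and sufficient condition under which size-independent accuracy is compatible with an arbitrarily small event rate. For connected undirected graphs, we find the least rate up to constant factors: each independent cycle costs the network a number of events per unit time of the order of the leader's growth rate. The lower bounds hold whatever size-independent error bound is allowed.

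The main difficulty is that an event-triggered agent also conveys information by remaining silent, so a protocol cannot be analyzed as a fixed schedule. We overcome this by adding fictitious transmissions whenever the accumulated conditional probability of an event exceeds $1/2$. This at most triples the expected traffic and leaves at most one bit in each silent interval. The argument uses the rectangle property from communication complexity [14].

The matching protocol for undirected graphs develops the idea in [1] of regenerating a signal locally from the neighbors' held inputs. We regenerate the messages of Gaussian belief propagation [15] in this way, and refresh them on a schedule adapted to the cycles of the graph.

Section 2 formulates the problem. Sections 3 and 4 treat directed and undirected graphs, and Section 5 constructs the protocol used in Section 4. Examples and conclusions follow in Sections 6 and 7.

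We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_\infty$ for the largest absolute row sum, $\otimes$ for the Kronecker product and $\mathbf 1$ for the vector of ones.

## 2 Problem formulation and preliminaries

### 2.1 Communication graph

The followers form a directed graph $\mathcal G=(\{1,\dots,N\},\mathcal E)$ without self-loops, with adjacency matrix $\mathcal A$. An edge $(j,i)$ means that $i$ receives information from $j$. Let $N_i=\{j:(j,i)\in\mathcal E\}$ and $d_i=|N_i|$. We set $g_i=1$ if follower $i$ is pinned to the leader, and $g_i=0$ otherwise. Every follower is reachable from a pinned one. Define
$$D=\operatorname{diag}\{d_i+g_i\},\qquad M=D-\mathcal A,\qquad W=D^{-1}\mathcal A .$$
Then $M$ is the matrix $\mathcal L+G$ of [1], and $M^{-1}=\sum_{k\ge0}W^kD^{-1}$ is entrywise nonnegative.

Two nodes are *linked* if an edge joins them in at least one direction. Degrees, distances and balls refer to the undirected graph of links. A *path* is directed and has distinct nodes, and its length is its number of edges.

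**Assumption 1.** Every degree is at most $d$, and $\|M^{-1}\|_\infty\le\kappa$.

We call the second condition *uniform pinning*. It holds with $\kappa=1$ if all followers are pinned. It holds with $\kappa=(\ell+1)(d+1)^{\ell+1}$ if every follower is reached from a pinned one by a path of length at most $\ell$, since then $\|W^{\ell+1}\|_\infty\le1-(d+1)^{-\ell-1}$.

Put $\Lambda=(d+1)\kappa$, $\varrho=1-1/\Lambda$ and $\vartheta=M^{-1}\mathbf 1$. Since $M\mathbf 1\le\mathbf 1$, we have $1\le\vartheta_i\le\kappa$. Also $W\vartheta=\vartheta-D^{-1}\mathbf 1\le\varrho\vartheta$, and hence
$$\|W^r\|_\infty\le\kappa\varrho^r. \tag{1}$$
If there is a path of length at most $r$ from $j$ to $i$, the series for $M^{-1}$ gives
$$(M^{-1})_{ij}\ge(d+1)^{-r-1}. \tag{2}$$

Let $\nu_\ell$ be the fraction of nodes whose ball of radius $\ell$ does not induce a tree. Let $b_\ell$ be the least number of edges whose removal leaves no path longer than $\ell$.

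**Definition 1.** A *family* is a sequence of pinned graphs with $N\to\infty$ that satisfy Assumption 1 with common $d$ and $\kappa$. It is *locally tree-like* if $\nu_\ell\to0$ for every fixed $\ell$. Its *long-path density* is
$$\delta=\lim_{\ell\to\infty}\ \limsup_{N\to\infty}\frac{b_\ell}{N}.$$

The outer limit exists because $b_\ell$ is nonincreasing in $\ell$. The condition $\delta>0$ is a form of depth robustness [16]. For undirected families, $\delta=0$ is the property known as hyperfiniteness [17], which holds for planar graphs of bounded degree [18].

### 2.2 Problem formulation

The leader and the followers obey
$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i+w_i,$$
where $x_i\in\mathbb R^n$, the disturbances $w_i$ are measurable and bounded, and $(A,B)$ is stabilizable. Let $a$ be the largest real part of an eigenvalue of $A$. The tracking errors $\varepsilon_i=x_0-x_i$ satisfy $\dot\varepsilon_i=A\varepsilon_i-Bu_i-w_i$. The only measurement of follower $i$ is its combinational state [1,3],
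$$z_i=\sum_{j\in N_i}(x_j-x_i)+g_i(x_0-x_i),\qquad\text{so that}\quad z=(M\otimes I)\varepsilon .$$

**Definition 2.** In a *protocol with clock period $h>0$*, each follower decides at every instant $t=0,h,2h,\dots$ whether to trigger an event. At an event it broadcasts a packet along its outgoing edges and selects the input signal to be applied until its next event. The decision, the packet and the input of follower $i$ are arbitrary functions of $z_i$ on $[0,t]$ and of the times and contents of the packets sent by $N_i$ before $t$. Before its first event, a follower applies a fixed input.

The rules may be nonlinear, may differ between agents and may use the entire graph. Packets and memory are unlimited. The clock models a digital implementation, as in [20], in which information crosses at most one link per period. If a design also revises inputs on receipt of a packet, these revisions count as events, which multiplies its event count by at most $d+1$.

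A protocol has *accuracy* $\Delta$ and *event rate* at most $R$ if, for all initial states and all disturbances with $\|w_i(t)\|\le1$,
$$\limsup_{t\to\infty}\frac1N\sum_{i=1}^N\|\varepsilon_i(t)\|^2\le\Delta,\qquad 
\limsup_{t\to\infty}\frac{\#\{\text{events in }[0,t]\}}{Nt}\le R. \tag{3}$$

**Definition 3.** A *scalable design* for a family consists of one protocol for each graph, all with the same clock period and the same finite accuracy. The *critical event rate* $R^*$ is the infimum of $\limsup_{N\to\infty}R$ over all scalable designs.

In particular, the infimum runs over all $h>0$ and all $\Delta<\infty$. Our problem is to determine $R^*$.

The protocols that we construct hold their inputs constant between events. They satisfy the stronger property
$$\max_i\|\varepsilon_i(t)\|\le C\Big(e^{-ct}\max_i\|\varepsilon_i(0)\|+\bar w\Big),\qquad \bar w=\sup_{i,s}\|w_i(s)\|, \tag{4}$$
with $C,c>0$ independent of $N$.

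They use the following standard sampled feedback. Call $\tau>0$ *nonpathological* if no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi\mathrm i/\tau$. This excludes a discrete set of values. For nonpathological $\tau$, the pair $F=e^{A\tau}$, $\Gamma=\int_0^\tau e^{As}B\,ds$ is stabilizable [21], and we choose $K$ so that $F-\Gamma K$ is Schur stable. Suppose that
$$u_i(t)=K\big(\varepsilon_i(k\tau)-e_i(k)\big),\qquad t\in[k\tau,(k+1)\tau). \tag{5}$$
Then $\varepsilon_i((k+1)\tau)=(F-\Gamma K)\varepsilon_i(k\tau)+\Gamma Ke_i(k)+O(\bar w)$. Therefore (4) holds whenever the estimation errors $e_i(k)$ satisfy a bound of the same form.

## 3 The critical event rate under a directed graph $\mathcal G$

We begin with a lower bound that applies to every protocol.

**Theorem 1.** *Let $a>0$ and let Assumption 1 hold. Suppose a protocol with clock period $h$ satisfies (3). Then, for all integers $T\ge1$, $r\ge2$ and all $L>0$,*
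$$R\ge\frac{r-1}{3d(T+1)h}\left[\frac{b_T}{N}-d\Big(\nu_{r+T}+\frac{\Delta}{L^2}+C_0L(2d+2)^re^{-aTh}\Big)\right], \tag{6}$$
*where $C_0$ depends only on $A,h,d,\kappa$. Consequently, every locally tree-like family satisfies*
$$R^*\ge\frac{a\,\delta}{3d\ln(2d+2)}. \tag{7}$$

**Remark 1.** The proof follows a simple mechanism. A disturbance is amplified by $e^{at}$ in time $t$, whereas the weight of $z_j$ in $\varepsilon_i$ decays at most exponentially in the length of a path from $j$ to $i$. Within time $t$, follower $i$ must therefore hear from all nodes that lie up to a multiple of $at$ edges upstream. We show that each unit of this radius costs the network about $\delta N$ transmissions.

*Proof of Theorem 1:* We apply a random disturbance, supplement the events by fictitious transmissions, and count those transmissions.

*Step 1: the disturbance.* Take zero initial errors and divide time into windows of length $(T+1)h$. Choose a unit vector $y$ with $y^*A=\lambda y^*$ and $\operatorname{Re}\lambda=a$, and a real unit vector $v$ with $y^*v\ne0$. The vector $f=e^{ATh}\int_0^he^{As}v\,ds$ satisfies
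$$\|f\|\ge|y^*f|=c_0e^{aTh},\qquad c_0=|y^*v|\,|e^{\lambda h}-1|/|\lambda|>0 .$$
Put $\gamma=2L/\|f\|$ and $q_0=2\gamma\kappa(d+1)^{r+1}$, and fix an integer $Q\ge2/q_0$. With $C_0=4\Lambda/c_0$,
$$2^rq_0\le C_0L(2d+2)^re^{-aTh}. \tag{8}$$

For each window, draw new independent variables $\zeta_1,\dots,\zeta_N$, uniform on $\{1/Q,2/Q,\dots,1\}$, and set $\xi=\kappa^{-1}M^{-1}\zeta\in[0,1]^N$. Apply $w_i=-\xi_iv$ during the first $h$ time units of the window, and $w_i=0$ during the rest.

Fix a window starting at $t_0$ and condition on all earlier draws. We call the instant $t_0+kh$ *slot $k$*. All decisions up to and including slot 0 are now deterministic. Since $M\xi=\zeta/\kappa$, the signal $z_i$ in the window is determined by $\zeta_i$ and by the past inputs of $i$ and $N_i$. At slot $T+1$,
$$\varepsilon_i=\xi_if+(\text{a vector determined by }u_i). \tag{9}$$

*Step 2: reports.* We define fictitious transmissions, called *reports*, inductively over the slots $k=1,\dots,T$. They do not alter the behavior of the protocol.

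The *view* $V_j(k)$ consists of $\zeta_j$ and of the reports received by $j$ before slot $k$, with their times and senders. A report sent by $j$ in slot $k$ contains $V_j(k)$. The *record* $H_{ji}(k)$ lists the reports exchanged between $j$ and $i$ before slot $k$, in either direction, with their times. For an edge $(j,i)$, let
$$p_{ji}(k)=\Pr\big(j\text{ has an event in slot }k\mid H_{ji}(k)\big).$$
Let $k^-$ be the slot of the previous report on this edge, or 0 if there is none. A report is sent on $(j,i)$ in slot $k$ if and only if
$$j\text{ has an event in slot }k\qquad\text{or}\qquad\sum_{k^-<k'\le k}p_{ji}(k')>\tfrac12 . \tag{10}$$

Every event produces a report on each outgoing edge. By Step 1 and induction, $V_j(k)$ therefore determines all the information that $j$ has in the actual protocol at slot $k$. It thus determines the event decision, the packet and the input of $j$. It also determines the records on all links of $j$, and hence the decision (10).

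Let $Z$ be the total number of events in slots $1,\dots,T$. Reports on $(j,i)$ caused by the second condition in (10) use disjoint sums, so there are at most $2\sum_kp_{ji}(k)$ of them. The expectation of $\sum_kp_{ji}(k)$ is the expected number of events of $j$. Hence
$$\mathbb E\,\#\{\text{reports}\}\le3d\,\mathbb EZ. \tag{11}$$

*Step 3: counting the reports.* Let $\sigma_1(j,i)$ be the first slot with a report on the edge $(j,i)$. Let $\sigma_{s+1}(j,i)$ be the first such slot that is strictly later than $\sigma_s(l,j)$ for every $l\in N_j\setminus\{i\}$. If there is no such slot, the value is $\infty$. By induction, $\sigma_s\le\sigma_{s+1}$ on every edge.

Let $Y$ be the set of edges with $\sigma_r=\infty$, and call a node *uninformed* if an edge of $Y$ enters it. For $1\le s<r$, let $X_s$ be the set of edges with $\sigma_s<\sigma_{s+1}<\infty$. If $(j,i)\notin X_s\cup Y$, then
$$T\ge\sigma_s(j,i)=\sigma_{s+1}(j,i)>\sigma_s(l,j)\qquad\text{for all }l\in N_j\setminus\{i\}.$$
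Thus, along any path avoiding $X_s\cup Y$, the values of $\sigma_s$ increase strictly and lie in $\{1,\dots,T\}$. Such a path has length at most $T$, which gives $|X_s|+|Y|\ge b_T$. An edge belongs to no more of the sets $X_s$ than it has reports. Summing over $s$, we obtain
$$\#\{\text{reports}\}\ge(r-1)\big(b_T-d\,\#\{\text{uninformed nodes}\}\big). \tag{12}$$

*Step 4: uninformed nodes lose the leader.* Let $o$ be a node whose ball $\mathcal B$ of radius $r+T$ induces a tree. We prove that
$$\Pr\big(o\text{ is uninformed and }\|\varepsilon_o\|\le L\text{ at slot }T+1\big)\le2^rq_0. \tag{13}$$

Run the reporting scheme on $\mathcal B$ alone, extending its rules arbitrarily to views and records that never occur in the full network. Influence crosses at most one link per slot. Hence, for every $\zeta$, the nodes within distance $r$ of $o$ have the same views in both runs up to slot $T+1$. We may therefore work with the run on $\mathcal B$.

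Fix a realization. For linked nodes $j,i\in\mathcal B$, let $U_{ji}$ be the component of $j$ after their link is removed from $\mathcal B$. Imagine that $U_{ji}$ runs in isolation and is supplied with the realized reports from $i$. Let $S_{ji}(k)$ be the set of values of $(\zeta_l)_{l\in U_{ji}}$ for which it sends to $i$ exactly the realized reports before slot $k$. If $(j,i)\notin\mathcal E$, this set contains all values.

Induction on the slots shows that the values of $\zeta$ on $\mathcal B$ that produce the realized record $H_{ji}(k)$ form the product $S_{ji}(k)\times S_{ij}(k)$. For an edge $(j,i)$ with both ends within distance $r$ of $o$, we have two further facts.

(a) If there is no report on $(j,i)$ in slot $k$, then $|S_{ji}(k+1)|=(1-p_{ji}(k))|S_{ji}(k)|$. Indeed, the second condition in (10) depends only on the record, and $p_{ji}(k)$ is the fraction of $S_{ji}(k)$ on which $j$ has an event. By (10) and the inequality $\prod(1-p)\ge1-\sum p$, an entire silent interval retains at least half of the set.

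(b) If there is a report on $(j,i)$ in slot $k$, then
$$S_{ji}(k+1)=\{\zeta_j\}\times\prod_{l\text{ linked to }j,\ l\ne i}S_{lj}(k).$$
Indeed, the report reveals $\zeta_j$ and the records on all links of $j$. Conversely, any value in this product reproduces those records slot by slot, and so reproduces the report.

In the same way, the values that produce the realized view $V_o(T+1)$ form the product $\{\zeta_o\}\times\prod_jS_{jo}(T+1)$, taken over the nodes $j$ linked to $o$.

Write $\xi_o=\sum_lc_l\zeta_l$, where $c_l=(M^{-1})_{ol}/\kappa$. Define the *concentration* of a random variable as the largest probability that it assigns to a closed interval of length $\gamma$. Adding an independent variable cannot increase the concentration. Conditioning on an event of probability at least $1/2$ at most doubles it. Let $q_{ji}(k)$ be the concentration of $\sum_{l\in U_{ji}}c_l\zeta_l$ under the uniform distribution on $S_{ji}(k)$.

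Suppose that $(j,i)$ is the first edge of a path to $o$ of length at most $r-s+1$, and that $k\le T+1$. We claim that
$$\sigma_s(j,i)\ge k\quad\Longrightarrow\quad q_{ji}(k)\le2^sq_0, \tag{14}$$
and argue by induction on $s$.

Suppose first that $(j,i)$ has no report before slot $k$, as must be the case when $s=1$. By (2), the unconditional concentration of $c_j\zeta_j$ is at most $\gamma/c_j+1/Q\le q_0$. By (a), $S_{ji}(k)$ contains at least half of all values. Hence $q_{ji}(k)\le2q_0$.

Otherwise, let $k'<k$ be the slot of the last such report. Since $k'<\sigma_s(j,i)$, some $l\in N_j\setminus\{i\}$ has $\sigma_{s-1}(l,j)\ge k'$. Using (a), (b) and the induction hypothesis in turn,
$$q_{ji}(k)\le2q_{ji}(k'+1)\le2q_{lj}(k')\le2^sq_0 .$$
This proves (14).

If $o$ is uninformed in the chosen realization, (14) gives $q_{jo}(T+1)\le2^rq_0$ for some $j\in N_o$. Given $V_o(T+1)$, the variables in $U_{jo}$ are uniform on $S_{jo}(T+1)$ and independent of all the others, including those outside $\mathcal B$. The conditional concentration of $\xi_o$ is therefore at most $2^rq_0$. By (9), the inequality $\|\varepsilon_o\|\le L$ confines $\xi_o$ to an interval of length $\gamma$ determined by $V_o(T+1)$. Summing over the views that occur in some realization where $o$ is uninformed yields (13).

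*Step 5: conclusion.* Let $\varphi$ be the fraction of nodes with $\|\varepsilon_i\|>L$ at the end of the window. Combining (11), (12) and (13), and averaging over the earlier draws, we find that every window satisfies
$$3d\,\mathbb EZ\ge(r-1)\Big(b_T-dN\big(\nu_{r+T}+\mathbb E\varphi+2^rq_0\big)\Big).$$
By (3), the upper limit of $\varphi$ over the windows is at most $\Delta/L^2$ for every sequence of draws. Since $\varphi\le1$, the reverse Fatou lemma gives the same bound for $\mathbb E\varphi$. Since $Z\le NT$, it also shows that the upper limit of the running average of $\mathbb EZ$ is at most $RN(T+1)h$. Together with (8), this proves (6).

Now fix a scalable design for a locally tree-like family, and $0<\epsilon<1$. In (6), take $L=T$ and $r=\lfloor(1-\epsilon)aTh/\ln(2d+2)\rfloor$. Letting $N\to\infty$, then $T\to\infty$, and then $\epsilon\to0$ gives (7). $\square$

The next theorem gives upper bounds and does not require the graphs to be locally tree-like.

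**Theorem 2.** *Every family satisfies $R^*\le\Lambda\max\{a,0\}$. If $\delta=0$, then $R^*=0$. In both cases the bound is approached by periodic protocols that satisfy (4).*

*Proof of Theorem 2:* Choose a nonpathological $\tau$, and let $r$ be the least positive integer with $\kappa\varrho^r\|F\|\le1/2$. Since $\varrho<e^{-1/\Lambda}$,
$$\limsup_{\tau\to\infty}r/\tau\le\Lambda\max\{a,0\}. \tag{15}$$

At time $k\tau$, follower $i$ holds a prediction $\bar\varepsilon_i(k)$, with $\bar\varepsilon_i(0)=0$. It sets $u_i=K\bar\varepsilon_i(k)$ and samples $z_i(k\tau)$. Suppose that by time $(k+1)\tau$ it obtains the pair $(z_j(k\tau),\bar\varepsilon_j(k))$ from every $j$ that has a path of length at most $r$ to $i$. It can then compute its own block of
$$\hat\varepsilon=\sum_{s=0}^{r-1}(W^sD^{-1}\otimes I)z(k\tau)+(W^r\otimes I)\bar\varepsilon(k),$$
and set $\bar\varepsilon_i(k+1)=F\hat\varepsilon_i-\Gamma u_i$.

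Let $e(k)=\varepsilon(k\tau)-\bar\varepsilon(k)$. The identity $\varepsilon=(W\otimes I)\varepsilon+(D^{-1}\otimes I)z$ gives $\varepsilon(k\tau)-\hat\varepsilon=(W^r\otimes I)e(k)$. By (1),
$$\max_i\|e_i(k+1)\|\le\tfrac12\max_i\|e_i(k)\|+O(\bar w).$$
The input has the form (5), so (4) holds.

It remains to deliver the pairs. One way is to take $h=\tau/r$ and let every follower broadcast, at every clock instant, all the current pairs that it knows. The event rate is $r/\tau$, and (15) proves the first assertion.

Now let $\delta=0$. Choose $\ell$ with $\limsup_Nb_\ell/N<1/(r(d+1)^r)$, and let $X$ be a set of $b_\ell$ edges whose removal leaves no path longer than $\ell$. After the input update, the pairs are delivered in two phases.

In the first phase, the nodes within distance $r$ of the tail of an edge in $X$ broadcast for $r$ consecutive clock instants. This serves every path of length at most $r$ that uses $X$. It takes at most $r(d+1)^rb_\ell$ events, which is at most $N$ for large $N$.

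The second phase serves all paths in $\mathcal G-X$. Give each strongly connected component of $\mathcal G-X$ a level, equal to the length of the longest chain of components ending in it. The levels lie in $\{0,\dots,\ell\}$ and are processed in increasing order. In each component, choose a root together with shortest-path trees into and out of it. Both trees have depth at most $\ell$. The nodes broadcast all the current pairs that they know, first in order of decreasing depth in the inward tree and then in order of increasing depth in the outward tree. This takes two events per node and at most $2(\ell+1)^2$ clock instants in all.

With $h=\tau/(1+r+2(\ell+1)^2)$, which is independent of $N$, the event rate is at most $4/\tau$ for large $N$. Letting $\tau\to\infty$ completes the proof. $\square$

**Corollary 1.** *For a locally tree-like family, $R^*=0$ if and only if $a\le0$ or $\delta=0$. If $a>0$ and $\delta>0$, the supremum $\tau^*$ of the minimum inter-event times that a scalable design can guarantee on the whole family satisfies*
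$$\frac1{\Lambda a}\le\tau^*\le\frac{3d\ln(2d+2)}{\delta a}.$$

*Proof:* The equivalence combines Theorems 1 and 2. A minimum inter-event time $\tau_0$ implies an event rate of at most $1/\tau_0$, so (7) gives the upper bound. The first protocol in the proof of Theorem 2 has inter-event time $\tau/r$, so (15) gives the lower bound. $\square$

**Remark 2.** The sensing model matters for the lower bound. A follower that measured each difference $x_j-x_i$ separately could ignore some edges, and the network could reduce $\mathcal G$ to a forest. Theorem 1 concerns followers that sense only the sum $z_i$.

## 4 The critical event rate under an undirected graph $\mathcal G$

For undirected graphs the dependence on the topology can be determined up to constant factors. The *cycle rank* of a connected undirected graph, which is its number of independent cycles, is
$$\beta=\#\{\text{links}\}-N+1 .$$
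For a family, put $\chi=\limsup_{N\to\infty}\beta/N$.

**Theorem 3.** *Let $a>0$. Every locally tree-like family of connected undirected graphs satisfies*
$$\frac{a\,\chi}{3d\ln(2d+2)}\ \le\ R^*\ \le\ 96(d+1)\kappa\,a\,\chi . \tag{16}$$

**Remark 3.** The dynamics enter (16) only through the largest real part of an eigenvalue, whereas data-rate theorems involve the sum over all unstable eigenvalues. Moreover, the upper bound comes from a periodic schedule. On these families, state-dependent triggering can therefore improve the critical rate of periodic scheduling by at most a factor depending on $d$ and $\kappa$.

*Proof of Theorem 3:* Remove $b_\ell$ edges so that no path longer than $\ell$ remains, and consider the links that retain both directions. Each component formed by these links lies within distance $\ell$ of any of its nodes. It is therefore a tree, unless all its nodes are among the $N\nu_\ell$ nodes whose ball of radius $\ell$ is not a tree. Thus at most $N+dN\nu_\ell$ links retain both directions, and
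$$b_\ell\ge\beta-1-dN\nu_\ell . \tag{17}$$
It follows that $\delta\ge\chi$, and (7) gives the lower bound. The upper bound follows from Theorem 4 below. $\square$

## 5 Generation of the tracking error estimates

We now construct a protocol whose event count is governed by the cycle rank. It applies to graphs with cycles of any length and uses short packets.

**Theorem 4.** *Let $a>0$, let $h\le h_0=1/(6\Lambda a)$ be nonpathological, and let $\eta>0$. On every connected undirected graph satisfying Assumption 1, there is a periodic protocol with clock period $h$ and event rate at most*
$$96\Lambda a\,\beta/N+\eta .$$
*It satisfies (4) with constants that depend only on $A,B,d,\kappa,h,\eta$. Each packet consists of the sender's input and at most $d$ vectors in $\mathbb R^n$.*

*Proof of Theorem 4:* We define the signals to be estimated and the event times, and then bound the estimation errors.

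*Step 1: edge signals.* Starting from $\phi^0_{ji}=0$, iterate on all edges
$$\phi^{s+1}_{ji}=\Big(d_j+g_j-\sum_{l\in N_j\setminus\{i\}}\phi^s_{lj}\Big)^{-1}.$$
This is the variance recursion of Gaussian belief propagation [15]. By induction the iterates are nondecreasing and at most 1. They converge to a fixed point with $1/(d+1)\le\phi_{ji}\le1$. Direct substitution shows that, for every $y\in\mathbb R^N$,
$$y_j-\phi^{s+1}_{ji}y_i=\phi^{s+1}_{ji}\Big((My)_j+\sum_{l\in N_j\setminus\{i\}}(y_l-\phi^s_{lj}y_j)\Big). \tag{18}$$

Taking $y=\vartheta$, we see inductively that $\vartheta_j-\phi^s_{ji}\vartheta_i>0$. The limits $\vartheta_{ji}=\vartheta_j-\phi_{ji}\vartheta_i$ are thus nonnegative and satisfy $\vartheta_{ji}=\phi_{ji}\big(1+\sum_{l\in N_j\setminus\{i\}}\vartheta_{lj}\big)$. Consequently,
$$\frac1{d+1}\le\vartheta_{ji}\le\kappa,\qquad \phi_{ji}\sum_{l\in N_j\setminus\{i\}}\vartheta_{lj}=\vartheta_{ji}-\phi_{ji}\le\varrho\,\vartheta_{ji}. \tag{19}$$
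Define $\psi_i$ by $\psi_i^{-1}=d_i+g_i-\sum_{j\in N_i}\phi_{ji}$. Since $\psi_i^{-1}\vartheta_i=1+\sum_{j\in N_i}\vartheta_{ji}\ge1$, we have $0<\psi_i\le\kappa$.

By (18) and the definition of $\psi_i$, the edge signals $\mu_{ji}=\varepsilon_j-\phi_{ji}\varepsilon_i$ satisfy
$$\mu_{ji}=\phi_{ji}\Big(z_j+\sum_{l\in N_j\setminus\{i\}}\mu_{lj}\Big),\qquad \varepsilon_i=\psi_i\Big(z_i+\sum_{j\in N_i}\mu_{ji}\Big). \tag{20}$$

*Step 2: event times.* Let $m=\lfloor h_0/h\rfloor$, so that $h_0/2\le mh\le h_0$. Choose a prime $P$ such that $\tau=Ph$ is nonpathological and $5/\tau\le\eta$. This is possible because $h$ is nonpathological, so each pair of eigenvalues excludes at most one prime.

If $\beta\ge1$, let the *core* be the graph that remains after nodes of degree one are repeatedly deleted. Call a core node a *hub* if it has at least three neighbors in the core. If the core is a cycle, declare one of its nodes a hub. The hubs divide the core into *threads*, which are chains of links that have hubs at both ends and no hub inside. The core degrees satisfy $\sum(\deg-2)=2\beta-2$, so there are at most $2\beta$ hubs and at most $3\beta$ threads. If $\beta=0$, let the core be any single node, with no hubs or threads.

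Events occur at the following instants $kh$.

1. Every node has an event when $k\equiv0\pmod P$.
2. A node at distance $s\ge0$ from the core has an event when $k\equiv\pm s\pmod P$.
3. A hub has an event when $k\equiv0\pmod m$.
4. The $s$th interior node of a thread with $\ell$ links has an event when $k\equiv\pm s\pmod{\min\{m\ell,P\}}$.

Rule 4 contributes at most $2/(mh)+2(\ell-1)/\tau$ events per unit time on each thread. The total number of events per unit time is therefore at most
$$\frac{8\beta}{mh}+\frac{5N}{\tau}\le96\Lambda a\beta+\eta N .$$

*Step 3: the algorithm.* For each $j\in N_i$, follower $i$ keeps an estimate $\hat\mu_{ji}$, with $\hat\mu_{ji}(0^-)=0$.

- Between the events of $j$, it integrates $\dot{\hat\mu}_{ji}=A\hat\mu_{ji}-B(u_j-\phi_{ji}u_i)$.
- At the times $t=k\tau$, and only then, it updates its input to $u_i=K\psi_i\big(z_i(t)+\sum_{j\in N_i}\hat\mu_{ji}(t^-)\big)$.
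- At each of its events $t$, follower $j$ broadcasts $u_j$ and, for each neighbor $i$, the vector $\phi_{ji}\big(z_j(t)+\sum_{l\in N_j\setminus\{i\}}\hat\mu_{lj}(t^-)\big)$. Follower $i$ resets $\hat\mu_{ji}(t)$ to this vector.

The estimates are used only through their left limits at clock instants. A packet sent at time $t$ is thus first needed at time $t+h$, as Definition 2 requires.

Let $e_{ji}=\mu_{ji}-\hat\mu_{ji}$. By (20), between the events of $j$ and at those events, respectively,
$$\dot e_{ji}=Ae_{ji}-(w_j-\phi_{ji}w_i),\qquad e_{ji}(t)=\phi_{ji}\sum_{l\in N_j\setminus\{i\}}e_{lj}(t^-). \tag{21}$$

*Step 4: delays along walks.* Extend the schedule periodically to negative times. Consider a walk $j_0,j_1,\dots,j_k$ that is nonbacktracking, meaning that $j_{s+1}\ne j_{s-1}$. Starting from a clock instant $t_0=t$, let $t_s$ be the last event of $j_s$ strictly before $t_{s-1}$. We claim that
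$$t-t_k\le2h_0k+4\tau. \tag{22}$$

Consider $q$ consecutive nodes of the walk along which the index $s$ of rule 2 or rule 4 moves by one in a fixed direction. One of the two signs in that rule gives these nodes events at consecutive clock instants, in the order required. If the modulus of the rule is $P'$, this stretch costs at most $P'+q-1$ clock periods. Additional events can only shorten the delay.

A nonbacktracking walk that steps away from the core must keep moving away. Hence $j_1,\dots,j_k$ consists of an approach to the core, a part inside the core and a departure, any of which may be empty. The part inside the core consists of hubs, complete thread interiors and at most two incomplete interiors. When $\beta=0$, we include the core node in the approach.

Each hub costs at most $m$ periods. A complete interior has $\ell-1\ge1$ nodes and costs at most $m\ell+\ell-2\le2m(\ell-1)$ periods. Each of the at most four remaining stretches costs at most $P$ plus its number of nodes. The total is at most $2mk+4P$ periods, which proves (22).

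*Step 5: the error bound.* Give such a walk the weight $\prod_{s=1}^{k-1}\phi_{j_sj_{s-1}}$. For fixed $j_0,j_1$ and $k$, iterating (19) shows that the weights sum to at most $\Lambda\varrho^{k-1}$.

Repeated use of (21) expresses $e_{j_1j_0}(t^-)$ as a weighted sum over all $k\ge1$ and all these walks with $t_{k-1}\ge0$. The term belonging to a walk is
$$-\int_{\max\{t_k,0\}}^{t_{k-1}}e^{A(t-s)}\big(w_{j_k}(s)-\phi_{j_kj_{k-1}}w_{j_{k-1}}(s)\big)\,ds,$$
to which $e^{At}\mu_{j_kj_{k-1}}(0)$ is added if $t_k<0$. There is a constant $c_A$ with $\|e^{As}\|\le c_Ae^{2as}$ for $s\ge0$. Also, $t_k<0$ implies $e^{2at}\le e^{-at}e^{3a(t-t_k)}$. Each term therefore has norm at most $C_1e^{3a(t-t_k)}E(t)$, where
$$E(t)=\bar w+e^{-at}\max_i\|\varepsilon_i(0)\|$$
and $C_1$ depends only on $A$. Using (22) and $6ah_0=1/\Lambda$, we obtain
$$\|e_{j_1j_0}(t^-)\|\le C_1\Lambda e^{12a\tau}E(t)\sum_{k\ge1}\varrho^{k-1}e^{k/\Lambda}.$$
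The series converges because $\varrho<e^{-1/\Lambda}$. Finally, by (20) the input has the form (5) with $e_i(k)=\psi_i\sum_{j\in N_i}e_{ji}(k\tau^-)$. Hence (4) holds. $\square$

## 6 Examples

Throughout this section $a>0$ and every follower is pinned, so that $\kappa=1$.

First compare square toroidal grids of even side length with connected bipartite 4-regular graphs of girth at least $c\ln N$, for a fixed $c>0$. The latter are obtained from the graphs of [22] by taking a component of the bipartite double cover. In both families all degrees equal 4, $\chi=1$, and the extreme eigenvalues of $M$ are 1 and 9. The design in Theorem 2 of [1] treats the two alike.

A grid can be cut into blocks of side at most $\ell$ by removing $O(N/\ell)$ edges. Hence $\delta=0$, and $R^*=0$ by Theorem 2. For the graphs of large girth, Theorems 2 and 3 give
$$a/28\le R^*\le5a .$$
Thus the degrees and the extreme eigenvalues do not determine whether events can be made arbitrarily rare. The grids also show that the lower bound in (16) can fail when the family is not locally tree-like.

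The cost of operating below the critical rate can be read from (6). On the graphs of large girth, fix $h$ and suppose that $R\le a/30$. Take $T$ to be the integer part of a small multiple of $\ln N$, with $r=\lfloor0.95\,aTh/\ln10\rfloor$ and $L=e^{aTh/40}$. Then $\nu_{r+T}=0$, and $b_T\ge N$ by (17). The last term in (6) tends to zero, and the factor in front of the bracket tends to $0.95a/(12\ln10)>a/30$. Hence $\Delta/L^2$ stays bounded away from zero, and $\Delta$ grows at least as a positive power of $N$.

Finally, consider one-way networks in which each follower listens to two others and is heard by two others. Arrange the followers in a ring of equal layers, each listening to the preceding layer, and let the number of layers tend to infinity. Removing the edges into every $\ell$th layer shows that $\delta=0$, so $R^*=0$.

Alternatively, orient a random 4-regular graph along an Euler tour. With high probability these graphs are locally tree-like [19] and are expanders [23]. Every cut is crossed equally often in the two directions. After the removal of $b_\ell$ suitable edges, the strongly connected components have bounded size. List them in topological order and cut the list near the middle. All edges that cross this cut backwards must have been removed, and their number is at least a fixed multiple of $N$. Hence $\delta>0$, and $R^*>0$ by Theorem 1.

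## 7 Conclusions

We have studied the event rate needed for size-independent tracking by clocked followers that sense only their combinational states, on uniformly pinned graphs of bounded degree. For locally tree-like families, a positive rate is unavoidable exactly when the leader is exponentially unstable and the long-path density is positive. When such graphs are undirected and connected and $a>0$, the critical rate has the order of $a$ times the cycle rank per agent. A periodic protocol with short packets attains this order and is robust to bounded disturbances.

Three questions remain open: the exact constant in (16), the precise dependence of $R^*$ on the topology for directed graphs, and the critical rate of families with $\delta>0$ that are not locally tree-like.
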